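\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\m}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Gaussian tails for every asymptotically normal estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any asymptotically normal estimator can be modified so that its error has the tails of its Gaussian limit, with the constant sharp up to a factor $1+\eps$, simultaneously at all error levels down to a prescribed $e^{-o(N)}$. The estimator is used as a black box, and only convergence in distribution is assumed. The result holds on the real line, in Hilbert and $L_p$ spaces ($1<p<\infty$), and in the supremum norm. It rests on a combinatorial replacement for the median trick, whose finite-sample guarantee we show to be optimal to second order in every dimension.
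\end{abstract}

%################
\section{Introduction.}
\label{sec:intro}
%################

Let $X_1,\ldots,X_N$ be an i.i.d.\ sample, and let $T_N$ be an estimator of a parameter $\theta$ such that $\sqrt N(T_N-\theta)$ converges in distribution to $N(0,\sigma^2)$. The limit suggests that the error exceeds $\sigma\sqrt{2t/N}$ with probability at most $e^{-t}$. This is justified only for fixed $t$, and it fails badly for growing $t$ as soon as $T_N$ is the average of heavy-tailed observations. The general-purpose remedy is the median trick \citep{NY83,JVV86,AMS96}: evaluate the estimator on disjoint subsamples and return the median. It requires no knowledge of how the estimator works, and it extends to vectors \citep{M15,HS16}, but it inflates the error by a constant factor. We ask whether this loss can be avoided in the same generality.

For the mean, much is known. \citet{C12} showed that the constant $\sqrt2$ cannot be improved, and attained it given the variance or a bound on the kurtosis; see also \citet{DLLO16}. \citet{LV21} attained it, as $t\to\infty$, uniformly over all laws with finite variance. \citet{MN21} combined asymptotic efficiency with sub-Gaussian bounds whose constants are not sharp, and \citet{GHP24} studied the constant for random vectors. Our starting point is the work of \citet{M23a,M23b}, who found that the median of means reaches $\sqrt2+o(1)$ once the subsamples are allowed to overlap. In \citet{M23b} the sample is cut into small building blocks, the median is taken over all unions of $l$ blocks, and $2+\eps$ moments suffice. For a multivariate estimator of this kind, \citet{MY26} obtained the Gaussian bound with an extra factor of $2$, and asked whether the factor can be removed for $t$ up to a power of $N$.

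These results use the linear structure of the mean. For medians over overlapping subsamples, it enters through the H\'ajek projection of a U-statistic of growing order; see \citet{RS26} for recent bounds on the remainder. Overlapping subsamples have also been applied to black-box procedures, by \citet{QYLY24} to obtain exponential tails and by \citet{SS25} to obtain privacy, but not with the aim of recovering the Gaussian constant.

In this paper we prove that no structure is needed. Every asymptotically normal estimator, scalar or vector-valued, has a modification with sharp sub-Gaussian deviations at all confidence levels at once. We keep the building blocks of \citet{M23b} but give up the median, which is inefficient for general estimators however much the subsamples overlap. Instead, we look for \emph{disjoint} subsamples that cover almost all of the data and on which the estimator gives the same verdict. Such subsamples exist for the reason that Kneser graphs have large chromatic number, and they can be found in a list short enough for a union bound.

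%##############################
\subsection{Notation.}
%##############################

We write $[N]=\{1,\ldots,N\}$, and $a_N\ll b_N$ means that $a_N/b_N\to0$. The observations are i.i.d.\ with law $P$ on an arbitrary measurable space. If $T$ is a measurable function of $m$ observations and $S\subseteq[N]$ has $m$ elements, then $T(S)$ is its value at $(X_i)_{i\in S}$, with indices in increasing order. Inside a probability, $T$ stands for $T([m])$.

For a finite or countable set $F$, $\ell^\infty(F)$ is the space of bounded functions on $F$ with the supremum norm. Estimators in this space have measurable coordinates, and weak convergence is understood as in \citet{vdVW96}. For a separable Banach space $E$, set
\[
\omega_d(E)=\sup\,\mb E\Big\|\frac1d\sum_{i=1}^d(f_i-\mb Ef_i)\Big\|_{E^*},
\]
where the supremum is over i.i.d.\ random functionals $f_i$ taking finitely many values in the unit ball of $E^*$. We call $E$ \emph{admissible} if $E=\ell^\infty(F)$, or if $E$ is separable and $\omega_d(E)\to0$ as $d\to\infty$. In a Hilbert space $\omega_d(E)\leq d^{-1/2}$. More generally, $\omega_d(E)\to0$ whenever $E^*$ has Rademacher type greater than $1$, which covers finite-dimensional spaces and $L_p$ for $1<p<\infty$.

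%#################
\section{Main results.}
\label{sec:main}
%#################

Suppose that a real-valued estimator $T$ uses $m$ observations and exceeds a level $y$ with probability $\delta$. The median of $2k-1$ independent copies exceeds $y$ only if $k$ of them do, which has probability at most $4^{k-1}\delta^k$. Thus almost $2km$ observations are spent, while only $km$ of them contribute to the exponent.

The following notion isolates what this argument uses. A \emph{packing} is a collection of $k$ pairwise disjoint $m$-element subsets of $[N]$. A family $\m M$ of packings is \emph{$q$-unavoidable} if, for every coloring of the $m$-element subsets of $[N]$ with $q$ colors, some packing in $\m M$ is monochromatic. For any fixed family $\m M$ and any measurable set $B$, independence and the union bound give
\begin{equation}
\label{eq:union}
\pr{\text{there is }M\in\m M\text{ with }T(S)\in B\text{ for all }S\in M}\leq|\m M|\,\pr{T\in B}^k .
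\end{equation}
The median trick uses the $2$-unavoidable family provided by the pigeonhole principle. We will construct unavoidable families for which $N$ is only slightly larger than $km$, while $\log|\m M|$ is still proportional to $k$. They lead to our main result.

\begin{theorem}
\label{th:main}
Fix an admissible space $E$, a number $\eps\in(0,1)$ and a sequence $0\leq x_N\ll\sqrt N$. There is a rule that turns any sequence of $E$-valued estimators $(T_m)_{m\geq1}$ into estimators $\wt T_N$, using only the values $T_{|S|}(S)$ for $S\subseteq[N]$, with the following property. Suppose that $P$ and $\theta\in E$ are such that $\sqrt m(T_m-\theta)$ converges weakly to a tight, centered, nonzero Gaussian element $G$. Then, for all sufficiently large $N$, we have $\mb P(\wt T_N\neq T_N)\leq\eps$ and
\begin{equation}
\label{eq:main}
\pr{\sqrt N\,\|\wt T_N-\theta\|>(1+\eps)x}\leq(1+\eps)\,\pr{\|G\|>x}\quad\text{for all }0\leq x\leq x_N .
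\end{equation}
If $E=\mb R$, then $\wt T_N$ is computed with $O_\eps(N^2)$ calls to the original estimator.
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}
\item[(a)] The rule depends on neither $P$, $G$, nor the confidence level. Let $E$ be a Hilbert space, let $\Sigma$ be the covariance of $G$, and let $t_N\ll N$ be prescribed. With a suitable $x_N$, inequality \eqref{eq:main} shows that, for every $0\leq t\leq t_N$,
\[
\|\wt T_N-\theta\|\leq(1+\eps)\left(\sqrt{\frac{\operatorname{tr}\Sigma}N}+\sqrt{\frac{2\|\Sigma\|t}N}\right)
\]
with probability at least $1-(1+\eps)e^{-t}$. On the line the first term can be dropped. For the mean of a fixed law with finite covariance, this is the bound sought by \citet{MY26}, attained by a different estimator. Taking $T_m$ to be the empirical measure in $\ell^\infty(F)$ gives sharp uniform mean estimation over every countable Donsker class, the task for which the median of means is used in robust risk minimization.

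\item[(b)] How large $N$ must be depends on $P$, as it has to under an asymptotic hypothesis. For $E=\mb R$, the proof uses $P$ only through the Kolmogorov distance between $\sqrt m(T_m-\theta)/\sigma$ and $N(0,1)$. The conclusion is therefore uniform over any class on which this distance tends to zero uniformly, and on such a class $\eps$ may tend to zero slowly with $N$. For the mean, this covers laws with a bounded standardized moment of any order above $2$. We do not claim the uniformity over all laws with finite variance that \citet{LV21} obtain for that problem.

\item[(c)] The median over all unions of $l$ building blocks is not efficient in this generality. Let $X_i$ be uniform on $[0,1]$, let $\Phi$ be the standard normal distribution function, and set $T_m=m^{-1/2}\Phi^{-1}(\max_{i\leq m}X_i^m)$. Then $\sqrt m\,T_m$ is exactly standard normal. For fixed $l$ and a growing number of blocks, the central limit theorem for U-quantiles \citep{S84} gives this median the asymptotic variance $\frac\pi2\,l\,(2^{1/l}-1)\geq\frac\pi2\log2>1.08$.
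\end{enumerate}
\end{remark}

The proof relies on two finite-sample results that make no assumption on $T$ or $P$. The first concerns real-valued estimators. For $l=1$ it is the bound for the median recalled above, and for large $l$ it needs only about half as many observations.

\begin{theorem}
\label{th:real}
Let $k,l,b$ be positive integers, $m=lb$ and $N\geq(kl+k-1)b$. For any real-valued function $T$ of $m$ observations there is an estimator $\wh\theta$, computed from $O(k^2\log^2(2l))$ values $T(S)$, such that for every $P$ and every $y\in\mb R$,
\[
\mb P(\wh\theta>y)\leq(4l)^{k-1}\,\pr{T>y}^k,\qquad \mb P(\wh\theta<y)\leq(4l)^{k-1}\,\pr{T<y}^k .
\]
If $T$ takes values in $\ell^\infty(F)$ and the construction is applied to each coordinate, then for all $\theta\in\ell^\infty(F)$ and $r\geq0$,
\[
\mb P(\|\wh\theta-\theta\|>r)\leq(4l)^{k-1}\,\pr{\|T-\theta\|>r}^k .
\]
\end{theorem}

In other norms, passing from one-dimensional estimates to a vector generally costs a constant factor in the radius. The second result avoids this by using more colors.

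\begin{theorem}
\label{th:vector}
Let $d,l,m$ be positive integers, let $k$ be a power of two, and let $N\geq e^{1/l}k(m+2d)$. For any function $T$ of $m$ observations with values in a separable Banach space $E$ there is an estimator $\wh\theta$, computed from the values $T(S)$, with the following properties for every $P$ and every nonempty closed convex set $K\subseteq E$.
\begin{enumerate}
\item[(a)] If $\dim E\leq d$, then $\mb P(\wh\theta\notin K)\leq(1600\,l)^{d(k-1)}\,\pr{T\notin K}^k$.
\item[(b)] In any dimension, if $K$ is bounded, then
\[
\pr{\dist(\wh\theta,K)>\omega_d(E)\diam K}\leq(1600\,l)^{d(k-1)}\,\pr{T\notin K}^k .
\]
\end{enumerate}
\end{theorem}

These theorems are proved in sections \ref{proof:real} and \ref{proof:vector}. We now deduce Theorem \ref{th:main} by applying them for all dyadic $k$ and choosing among the resulting estimators in the manner of \citet{L90}.

\begin{proof}[Proof of Theorem \ref{th:main}]
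Put $\eta=\eps/5$. There are constants $a$ and $m_*$, depending only on $\eps$ and $E$, with the following property. Whenever $k$ is a power of two and $N/k\geq m_*$, there are an integer $m\geq N/(2k)$ and an estimator $\wh\theta$ built from $T_m$ such that
\begin{equation}
\label{eq:amp}
\pr{\sqrt N\|\wh\theta-\theta\|>(1+\eta)\sqrt k\,y}\leq e^{a^2k/2}\,\pr{\sqrt m\|T_m-\theta\|>y}^k\quad\text{for all }y>0 .
\end{equation}
Indeed, for $E=\ell^\infty(F)$, which includes $E=\mb R$, use Theorem \ref{th:real} with $b=\lfloor N/(k(l+1))\rfloor$ and set $\omega=0$. Otherwise use Theorem \ref{th:vector}(b) with $m=\lfloor e^{-1/l}N/k\rfloor-2d$, take for $K$ the ball of radius $y/\sqrt m$ around $\theta$, and set $\omega=\omega_d(E)$. In both cases it suffices to choose $d$, $l$ and then $m_*$ so large that $(1+2\omega)\sqrt{N/(km)}\leq1+\eta$.

\medskip
\noindent\emph{The estimator.} Choose integers $\nu=\nu_N\to\infty$ with $1+x_N^2\ll N/\nu$. We only consider $N$ for which $\nu\geq m_*$ and $N\geq2\nu$, and set $\wt T_N=T_N$ for the others. Let $k_j=2^j$, and let $J$ be the largest index with $k_J\leq N/\nu$. For $j\in[J]$, let $\wh\theta_j$ be the estimator in \eqref{eq:amp} with $k=k_j$. It uses subsamples of size at least $\nu/2$.

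Take $R=\lfloor N/(2\nu)\rfloor$ pairs $S_i,S_i'$ of subsets of size $\nu$, all $2R$ of them disjoint, and let $\wh\tau$ be a median of the numbers $\sqrt\nu\,\|T_\nu(S_i)-T_\nu(S_i')\|$. Set
\[
A=\sqrt{a^2+2\log(4/\eps)},\qquad D=6+4A,\qquad w_j=\frac{D\,\wh\tau\sqrt{k_j}}\eta .
\]
Starting from $\mu_0=T_N$, define for $j=1,\ldots,J$
\[
\mu_j=\begin{cases}\mu_{j-1}&\text{if }\sqrt N\|\mu_{j-1}-\wh\theta_j\|\leq w_j,\\ \wh\theta_j&\text{otherwise,}\end{cases}
\]
and let $\wt T_N=\mu_J$. For $E=\mb R$ the number of calls is $O_\eps\big(R+\sum_jk_j^2\big)=O_\eps(N^2)$.

\medskip
\noindent\emph{Consequences of weak convergence.} Let $\tau$ be the smallest median of $\|G\|$, let $\sigma^2=\sup_{\|f\|\leq1}\mb Ef(G)^2>0$, and let $Z$ be standard normal. For $x,y\geq0$,
\begin{equation}
\label{eq:gauss}
\pr{\|G\|>\tau+\sigma y}\leq\tfrac12e^{-y^2/2},\qquad \pr{\|G\|>x}\geq\pr{\sigma|Z|>x}\geq e^{-(x/\sigma+1)^2/2}.
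\end{equation}
The first bound is Gaussian concentration about the median \citep[section 3.1]{LT91}. The last follows from Jensen's inequality on $[v,v+1]$, which gives $\pr{|Z|>v}\geq\sqrt{2/\pi}\,e^{-(v^2+v+1/3)/2}$. Taking $x=\tau$ gives $\pr{\sigma|Z|>\tau}\leq1/2$, and hence $\sigma\leq2\tau$.

The distribution function of $\|G\|$ is continuous \citep{T75}, so that of $\sqrt m\|T_m-\theta\|$ converges to it uniformly. Hence, for each fixed $Y$ and all large $m$,
\begin{equation}
\label{eq:base}
\pr{\sqrt m\|T_m-\theta\|>\tau+\sigma y}\leq e^{-y^2/2}\quad\text{for all }0\leq y\leq Y .
\end{equation}
The numbers defining $\wh\tau$ are i.i.d.\ and converge in distribution to $\sqrt2\|G\|$. We have $\mb P(\sqrt2\|G\|\leq\tau)<1/2$, and $\mb P(\sqrt2\|G\|\geq B\tau)<1/2$ for some constant $B$. By Hoeffding's inequality, there is $c>0$ such that, for large $N$,
\begin{equation}
\label{eq:scale}
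\tau\leq\wh\tau\leq B\tau
\end{equation}
with probability at least $1-2e^{-cR}$. From now on we set
\[
x_*=\sqrt2\,DB\tau/\eta^2,\qquad Y=x_*/\sigma+1+A,
\]
and take $N$ so large that \eqref{eq:base} holds for every $m\geq\nu/2$.

\medskip
\noindent\emph{The favorable event.} Fix $x\in[0,x_N]$. All requirements on $N$ below are uniform in $x$. Write $p=\pr{\|G\|>x}$ and $u=x/\sigma+1$, so that $p\geq e^{-u^2/2}$. Since $R\gg1+x_N^2$, the bounds \eqref{eq:scale} fail with probability at most $\eps p/4$ for large $N$.

Let $j_0$ be the largest $j\in[J]$ with $DB\tau\sqrt{k_j}\leq\eta^2x$, and let $j_0=0$ if there is none. Since $k_J\gg1+x_N^2$, we have $j_0<J$ for large $N$. The index $j_0+1$ violates the defining inequality, so $x<x_*\sqrt{k_{j_0}}$.

For $j\geq\max(j_0,1)$, the number $y_j=u/\sqrt{k_j}+A$ is therefore at most $Y$. Using $\sigma\leq2\tau$, we get
\[
(1+\eta)\sqrt{k_j}\,(\tau+\sigma y_j)=(1+\eta)\big(x+\sigma+\sqrt{k_j}(\tau+\sigma A)\big)\leq(1+\eta)x+D\tau\sqrt{k_j}.
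\]
By \eqref{eq:amp} and \eqref{eq:base}, the inequality
\begin{equation}
\label{eq:level}
\sqrt N\|\wh\theta_j-\theta\|\leq(1+\eta)x+D\tau\sqrt{k_j}
\end{equation}
fails with probability at most $e^{k_j(a^2-y_j^2)/2}\leq e^{-u^2/2}(\eps/4)^{k_j}$. These probabilities sum to at most $\eps p/4$.

If $j_0=0$, then $x<x_*$, so $p$ is bounded away from zero. By uniform convergence, for large $N$ the inequality
\begin{equation}
\label{eq:start}
\sqrt N\|T_N-\theta\|\leq x
\end{equation}
then fails with probability at most $(1+\eps/2)p$. Consequently, with probability at least $1-(1+\eps)p$, we have \eqref{eq:scale}, we have \eqref{eq:level} for all $j\geq\max(j_0,1)$, and we have \eqref{eq:start} if $j_0=0$.

\medskip
\noindent\emph{The error on the favorable event.} The right-hand side of \eqref{eq:level} is now at most $(1+\eta)x+\eta w_j$. We show by induction that
\[
\sqrt N\|\mu_j-\theta\|\leq(1+\eps)x\quad\text{for }j_0\leq j\leq J .
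\]
If $j_0=0$, the base case is \eqref{eq:start}. If $j_0\geq1$, then $\sqrt N\|\mu_{j_0}-\wh\theta_{j_0}\|\leq w_{j_0}\leq\eta x$ by construction, so $\sqrt N\|\mu_{j_0}-\theta\|\leq(1+3\eta)x$. In the induction step we may assume that $\mu_j\neq\mu_{j-1}$. Then $\mu_j=\wh\theta_j$ and
\[
w_j<\sqrt N\|\mu_{j-1}-\wh\theta_j\|\leq(1+\eps)x+(1+\eta)x+\eta w_j .
\]
As $\eps<1$ and $\eta<1/5$, this gives $w_j\leq4x$. Hence $\sqrt N\|\mu_j-\theta\|\leq(1+5\eta)x=(1+\eps)x$, which completes the induction and proves \eqref{eq:main}.

Finally, take $x=0$. With probability at least $1-\eps/2$, we have \eqref{eq:scale} and $\sqrt N\|\wh\theta_j-\theta\|\leq D\tau\sqrt{k_j}$ for all $j\in[J]$. By \eqref{eq:base} with $y=A$, we also have $\sqrt N\|T_N-\theta\|\leq D\tau$ with probability at least $1-\eps/4$. On the intersection of these events, $\sqrt N\|T_N-\wh\theta_j\|\leq2D\tau\sqrt{k_j}\leq w_j$ for every $j$, and so $\wt T_N=T_N$.
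\end{proof}

It remains to discuss the factor $(1600\,l)^{d(k-1)}$. Suppose that $\dim E=d$ and $\pr{T\notin K}\leq e^{-s}$, where $d\leq s\leq m$. Take $l=\lceil s/d\rceil$ and the smallest $N$ allowed in Theorem \ref{th:vector}, and put $\kappa=N/m$. Then $0\leq\kappa-k\leq\kappa(1/l+2d/m)+1/m$, so $s(\kappa-k)\leq4d\kappa$, and
\begin{equation}
\label{eq:upper}
\mb P(\wh\theta\notin K)\leq C^{d\kappa}\,(s/d)^{d(\kappa-1)}\,e^{-s\kappa}
\end{equation}
for an absolute constant $C$. For large $\kappa$, every $m$ observations thus add $s-d\log(s/d)-O(d)$ to the exponent. Both leading terms are optimal, even among estimators that are tailored to the model and are not required to use $T$.

\begin{theorem}
\label{th:lower}
Let $d\leq s\leq m$, $2d\leq m\leq N$ and $\kappa=N/m$. There are distributions $P_0,\ldots,P_d$, compact convex sets $K_0,\ldots,K_d\subset\mb R^d$ and an $\mb R^d$-valued function $T$ of $m$ observations such that $P_i^m(T\notin K_i)\leq e^{-s}$ for all $i$, while every estimator $\wt\theta$ based on $N$ observations satisfies
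\[
\max_{0\leq i\leq d}P_i^N(\wt\theta\notin K_i)\geq22^{-d\kappa}\,(s/d)^{d(\kappa-1)}\,e^{-s\kappa}.
\]
\end{theorem}

This matches \eqref{eq:upper} up to the value of the absolute constant. The proof is in section \ref{proof:lower}.

%################################
\section{Proof of Theorem \ref{th:real}.}
\label{proof:real}
%################################

Every coloring of the $l$-element subsets of $[kl+k-1]$ with two colors admits $k$ disjoint sets of the same color. This is the two-color case of the theorem of \citet{AFL86}. Existence is not enough for us, since there are too many packings for \eqref{eq:union} to be useful. The next lemma restricts the search to a short list. Its procedure resembles the majority algorithm of \citet{BM91}, except that two opposite votes are recycled instead of being discarded.

\begin{lemma}
\label{lemma:two}
Let $n=kl+k-1$ and $Q=2k-1+(k-1)\lceil\log_2l\rceil$. There is a deterministic procedure that, given a coloring of the $l$-element subsets of $[n]$ with two colors, inspects at most $Q$ sets and returns $k$ disjoint inspected sets of the same color. Over all colorings, it returns at most $(4l)^{k-1}$ different packings.
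\end{lemma}

\begin{proof}
Split $[n]$ into $k$ sets of size $l$, placed in a queue, and $k-1$ spare elements. The procedure also keeps a stack of $l$-element sets that all have the same color, and a list of \emph{ties}. A tie is a set of size $l+1$ together with two inspected $l$-element subsets of it that have opposite colors. The stack and the list are initially empty.

While the queue is not empty, remove its first set $B$ and inspect it.
\begin{enumerate}
\item[(i)] If the stack is empty or has the color of $B$, push $B$ onto it.
\item[(ii)] Otherwise, pop a set $A$ from the stack. Write the elements of $A$ and then those of $B$ in a row, each in increasing order. For $0\leq i\leq l$, let $W_i$ consist of the entries in positions $i+1,\ldots,i+l$, so that $W_0=A$ and $W_l=B$. By bisection, with at most $\lceil\log_2l\rceil$ inspections, find $i\in[l]$ such that $W_{i-1}$ has the color of $A$ and $W_i$ has the color of $B$. Record $W_{i-1}\cup W_i$ as a tie. Add the first unused spare element to the other $l-1$ elements of $A\cup B$, and append the resulting set to the queue.
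\end{enumerate}
After each step, the ties and the sets in the queue and the stack are pairwise disjoint, and there are $k$ of them in total. Step (ii) requires two sets that are not ties, so at most $k-2$ ties exist before it. Hence it occurs at most $k-1$ times, and a spare element is always available. Step (i) shortens the queue and step (ii) does not change its length, so step (i) occurs exactly $k$ times. This gives the bound $Q$.

The last step is of type (i), so the final stack is not empty. Return its sets, together with the subset of the same color from each tie. These are $k$ disjoint inspected sets of one color.

The output is determined by the colors of the at most $2k-1$ sets removed from the queue and by the at most $k-1$ indices $i$. Exchanging the two colors does not change the output, so we may fix the color of the first set. Padding both sequences to their maximal lengths shows that there are at most $2^{2k-2}l^{k-1}$ outputs.
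\end{proof}

Cut the first $nb$ observations into $n$ building blocks of size $b$, and identify an $l$-element subset of $[n]$ with the union of the corresponding blocks. Let $\m M$ be the family of all possible outputs of Lemma \ref{lemma:two}. It does not depend on the data. We will find a number $\wh\theta$ such that
\begin{equation}
\label{eq:sandwich}
\max_{S\in M^-}T(S)\leq\wh\theta\leq\min_{S\in M^+}T(S)\quad\text{for some }M^-,M^+\in\m M .
\end{equation}

We use parametric search \citep{Meg79}. Maintain numbers $\alpha<\beta$, initially $-\infty$ and $+\infty$, such that some packing in $\m M$ has all its values $T(S)$ above $\alpha$, and some packing has all its values at most $\beta$. Run the procedure of Lemma \ref{lemma:two}, answering its request for the color of a set $S$ as follows. Compute $v=T(S)$. If $\alpha<v<\beta$, make a separate complete run for the coloring $\{T>v\}$, $\{T\leq v\}$. Set $\alpha=v$ if this run returns a packing of the first color, and $\beta=v$ otherwise. This preserves the stated properties of $\alpha$ and $\beta$. Now either $v\leq\alpha$ or $v\geq\beta$, and we answer ``low'' or ``high'' accordingly.

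Since $\alpha$ never decreases and $\beta$ never increases, their final values satisfy $T(S)\leq\alpha$ for all sets declared low and $T(S)\geq\beta$ for all sets declared high. In particular, the answers agree with a single coloring, so the outer run returns a member of $\m M$. Put $\wh\theta=\alpha$ if its sets are low, and $\wh\theta=\beta$ if they are high. In both cases \eqref{eq:sandwich} holds. At most $Q(Q+1)$ values of $T$ have been computed. The number $\wh\theta$ is one of them, selected by finitely many comparisons, so it is measurable.

If $\wh\theta>y$, then $T(S)>y$ for all $S\in M^+$. If $\wh\theta<y$, then $T(S)<y$ for all $S\in M^-$. The first two inequalities of the theorem follow from \eqref{eq:union}. In $\ell^\infty(F)$, the same family $\m M$ serves all coordinates. If $\|\wh\theta-\theta\|>r$, then some coordinate of $\wh\theta-\theta$ exceeds $r$ in absolute value. For this coordinate, \eqref{eq:sandwich} provides a packing in $\m M$ all of whose sets satisfy $\|T(S)-\theta\|>r$, and \eqref{eq:union} applies again. \qed

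%########################
\section{Proof of Theorem \ref{th:vector}.}
\label{proof:vector}
%########################

We first treat $k=2$. The next lemma is a version of the Lov\'asz--Kneser theorem \citep{Lov78} in which the number of pairs is controlled, in the spirit of \citet{Sch78}. Like the proof of \citet{B78}, it uses the Lyusternik--Shnirel'man form of the Borsuk--Ulam theorem: if $d+1$ closed sets cover the $d$-dimensional sphere, then one of them contains two antipodal points. The sphere is parametrized as in necklace splitting \citep{AW86}.

\begin{lemma}
\label{lemma:double}
For all positive integers $n,d,\rho$ there are an integer $n'\leq2n(1+1/\rho)+2d$ and a $(d+1)$-unavoidable family of at most $(400\rho)^d$ pairs of disjoint $n$-element subsets of $[n']$.
\end{lemma}

\begin{proof}
Let $b=\lceil n/(d\rho)\rceil$, $L=d(\rho+1)$ and $n'=2(n+db)$. The bound on $n'$ is immediate. Identify $[n']$ with $V\times\{-1,1\}$, where $|V|=n+db\leq Lb$. Split $V$ into possibly empty blocks $V_1,\ldots,V_L$ of size at most $b$. Consider the sphere
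\[
\mb S=\Big\{x=(x_0,\ldots,x_d):\ \sum_{j=0}^d|x_j|=L\Big\},
\]
and set $c_j(x)=|x_0|+\ldots+|x_{j-1}|$ for $0\leq j\leq d+1$. Thus $c_0=0$ and $c_{d+1}=L$.

A \emph{label} $\lambda$ consists of integers $1\leq i_1\leq\ldots\leq i_d\leq L$ and signs $\xi_0,\ldots,\xi_d$. Its cell is the closed set
\[
\Gamma_\lambda=\{x\in\mb S:\ i_j-1\leq c_j(x)\leq i_j\text{ for }j\in[d],\quad\xi_jx_j\geq0\text{ for }0\leq j\leq d\}.
\]
The cells cover $\mb S$. For $i\in[L]\setminus\{i_1,\ldots,i_d\}$, let $j(i)$ be the number of indices $j$ with $i_j<i$. The union of the sets $V_i\times\{\xi_{j(i)}\}$ over these $i$ has at least $|V|-db=n$ elements. Let $S_\lambda$ consist of the first $n$ of them.

If $x\in\Gamma_\lambda$ and $i\notin\{i_1,\ldots,i_d\}$, then $c_{j(i)}(x)\leq i-1$ and $c_{j(i)+1}(x)\geq i$. Hence $j(i)$ is the unique index $j$ with $[i-1,i]\subseteq[c_j(x),c_{j+1}(x)]$, the coordinate $x_{j(i)}$ is not zero, and $\xi_{j(i)}$ is its sign. Now suppose that $x\in\Gamma_\lambda$ and $-x\in\Gamma_{\lambda'}$. Since $c_j(-x)=c_j(x)$, a block used by both labels is used with opposite signs. Thus $S_\lambda\cap S_{\lambda'}=\emptyset$. Moreover, $|i_j-i_j'|\leq1$ for all $j$.

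Our family consists of all pairs $\{S_\lambda,S_{\lambda'}\}$ for which such an $x$ exists. Their number is at most
\[
\binom{L+d-1}{d}\,3^d\,4^{d+1}\leq\big(48e(\rho+2)\big)^d\leq(400\rho)^d .
\]
Given a coloring with $d+1$ colors, form for each color the union of the cells $\Gamma_\lambda$ such that $S_\lambda$ has that color. These $d+1$ closed sets cover $\mb S$, so one of them contains two antipodal points. This yields a monochromatic pair from the family.
\end{proof}

We iterate the lemma with finer and finer blocks, so that the total fraction of unused observations stays small.

\begin{lemma}
\label{lemma:iterate}
Under the assumptions of Theorem \ref{th:vector}, there is a $(d+1)$-unavoidable family $\m M$ of packings with $|\m M|\leq(1600\,l)^{d(k-1)}$.
\end{lemma}

\begin{proof}
Write $k=2^J$. Let $N_0=m$, and let $\m M_0$ consist of the single packing $\{[m]\}$. For $j\geq1$, apply Lemma \ref{lemma:double} with $n=N_{j-1}$ and $\rho=2^jl$, and set $N_j=n'$. A member of $\m M_j$ is obtained by choosing a pair from that lemma and placing in each of its two sets a member of $\m M_{j-1}$, by means of the increasing bijection from $[N_{j-1}]$. It consists of $2^j$ disjoint sets of size $m$.

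Suppose that $\m M_{j-1}$ is $(d+1)$-unavoidable, and color the $m$-element subsets of $[N_j]$. Every set of size $N_{j-1}$ contains a monochromatic copy of a member of $\m M_{j-1}$. Give it the color of one such copy. A monochromatic pair for this new coloring yields a monochromatic member of $\m M_j$. Hence $\m M_j$ is $(d+1)$-unavoidable.

Since $2^{-j}N_j\leq(1+2^{-j}/l)\,2^{-(j-1)}N_{j-1}+2d\cdot2^{-j}$, we get $N_J\leq e^{1/l}k(m+2d)\leq N$. Since $|\m M_j|\leq(400\cdot2^jl)^d\,|\m M_{j-1}|^2$, we get
\[
\log|\m M_J|\leq d\sum_{j=1}^J2^{J-j}\big(\log(400\,l)+j\log2\big)\leq d(k-1)\log(1600\,l).
\]
Here we used $\sum_j2^{J-j}=k-1$ and $\sum_jj\,2^{J-j}=2k-J-2$. Take $\m M=\m M_J$.
\end{proof}

Call a collection $\m T$ of $m$-element subsets of $[N]$ a \emph{transversal} if it contains at least one set from every packing in $\m M$. Any $d+1$ transversals $\m T_0,\ldots,\m T_d$ have a common member. Otherwise, we could color each set $S$ by an index $i$ with $S\notin\m T_i$, and a packing in $\m M$ of a single color $i$ would contain no set from $\m T_i$. Consequently, any $d+1$ of the finitely many polytopes
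\[
C_{\m T}=\conv\{T(S):\ S\in\m T\}
\]
have a common point.

Define $\wh\theta$ as a minimizer of $H(z)=\max_{\m T}\dist(z,C_{\m T})$ over the convex hull of all the values $T(S)$. The objective is jointly continuous in these values and in the weights of the convex combination. The weights range over a compact simplex, so the minimizer can be chosen measurably.

If $\dim E\leq d$, Helly's theorem gives $H(\wh\theta)=0$. In general, we claim that
\begin{equation}
\label{eq:helly}
H(\wh\theta)\leq\omega_d(E)\,\Delta,\qquad\text{where }\Delta=\min_{\m T}\diam C_{\m T}.
\end{equation}
This is a Helly theorem without dimension, of the kind proved for Euclidean spaces by \citet{ABMT20}. We derive it by Maurey's sampling argument \citep{P81}.

Let $C_*$ be one of the polytopes with diameter $\Delta$, and translate all values so that $0\in C_*$. Write $h_{\m T}(f)=\max_{z\in C_{\m T}}f(z)$, so that $\dist(z,C_{\m T})=\sup_{\|f\|\leq1}(f(z)-h_{\m T}(f))$. By the minimax theorem,
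\[
H(\wh\theta)\leq\min_{z\in C_*}H(z)=\sup_\pi\,\min_{z\in C_*}\mb E_\pi\big[f(z)-h_{\m T}(f)\big],
\]
where $\pi$ ranges over finitely supported laws of pairs $(\m T,f)$ with $\|f\|\leq1$. Fix $\pi$, put $\bar f=\mb E_\pi f$, and draw $d$ independent pairs $(\m T_i,f_i)$ from $\pi$. There is a point $z'\in C_*\cap C_{\m T_1}\cap\ldots\cap C_{\m T_d}$. It satisfies $\|z'\|\leq\Delta$ and $f_i(z')\leq h_{\m T_i}(f_i)$ for all $i$. Therefore
\[
\min_{z\in C_*}\bar f(z)\leq\bar f(z')\leq\frac1d\sum_{i=1}^dh_{\m T_i}(f_i)+\Delta\,\Big\|\bar f-\frac1d\sum_{i=1}^df_i\Big\|_{E^*}.
\]
Taking expectations gives $\min_{z\in C_*}\bar f(z)-\mb E_\pi h_{\m T}(f)\leq\omega_d(E)\Delta$, and \eqref{eq:helly} follows.

By \eqref{eq:union} and Lemma \ref{lemma:iterate}, the collection $\m T=\{S:T(S)\in K\}$ is a transversal outside an event of probability at most $(1600\,l)^{d(k-1)}\pr{T\notin K}^k$. When it is, $C_{\m T}\subseteq K$ by convexity, so $\dist(\wh\theta,K)\leq H(\wh\theta)$ and $\Delta\leq\diam K$. Both parts of the theorem follow. \qed

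\begin{remark}
Unlike the estimator of Theorem \ref{th:real}, this one is not claimed to be computable in polynomial time. We do not know whether Theorem \ref{th:main} has a polynomial-time implementation in Euclidean spaces of dimension two or more.
\end{remark}

%########################
\section{Proof of Theorem \ref{th:lower}.}
\label{proof:lower}
%########################

The observations take values in $\{0,1,\ldots,d\}$. Under $P_0$, the value $0$ has probability $e^{-s/m}$ and the other values are equally likely. Since $s\leq m$, each of them has probability at least $s/(2md)$. Under $P_i$ with $i\geq1$, the value $i$ has probability $e^{-s}/m$, every other nonzero value has probability $1/m$, and the value $0$ has the remaining probability, which is at least $1-d/m$.

Let $v_0,\ldots,v_d\in\mb R^d$ be affinely independent, and let $K_i=\conv\{v_j:j\neq i\}$. These sets have no common point. Let $T=v_j$, where $j$ is the largest of the $m$ observations. Then $T\notin K_i$ exactly when the largest observation equals $i$. Under $P_0$ this event has probability $e^{-s}$. Under $P_i$ with $i\geq1$ its probability is at most $m\cdot e^{-s}/m=e^{-s}$.

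Put $x=s/d\geq1$, $\gamma=(\log x)/x$ and $a=\lfloor\kappa(1-\gamma)\rfloor$. Let $\m A$ be the set of samples of size $N$ in which every nonzero value occurs exactly $a$ times. Since $a\leq\kappa$, $da\leq N/2$ and $a!\leq\kappa^a$,
\[
|\m A|=\frac{N!}{(N-da)!\,(a!)^d}\geq\Big(\frac N{2\kappa}\Big)^{da}=\Big(\frac m2\Big)^{da}.
\]
Using $a\geq\kappa-1-\kappa\gamma$ and $\gamma\log x\leq1$, we obtain
\[
P_0^N(\m A)\geq\Big(\frac m2\cdot\frac s{2md}\Big)^{da}e^{-s\kappa}=\Big(\frac x4\Big)^{da}e^{-s\kappa}\geq(4e)^{-d\kappa}x^{d(\kappa-1)}e^{-s\kappa}.
\]
For $i\geq1$ we use $(1-d/m)^N\geq4^{-d\kappa}$, which holds because $d/m\leq1/2$, together with $sa\leq s\kappa-d\kappa\log x$. This gives
\[
P_i^N(\m A)\geq\Big(\frac m2\cdot\frac1m\Big)^{da}e^{-sa}\,4^{-d\kappa}\geq8^{-d\kappa}x^{d\kappa}e^{-s\kappa}.
\]
On every sample, $\wt\theta$ lies outside at least one of the sets $K_i$. Hence there is an index $i$ such that $\wt\theta\notin K_i$ on at least a fraction $1/(d+1)\geq2^{-d\kappa}$ of the samples in $\m A$. All samples in $\m A$ have the same probability under $P_i^N$, so
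\[
P_i^N(\wt\theta\notin K_i)\geq(8e)^{-d\kappa}x^{d(\kappa-1)}e^{-s\kappa}.
\]
Since $8e<22$, the theorem follows. \qed

\end{document}
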